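\documentclass{article}

\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Open Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lower bounds for the abstract subdifferential sum rule on the integer lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subdifferential sum rule fails for convex functions of integer variables, but it can be restored by allowing nonlinear subgradients, taken from a set of abstract linear functions. We study how large this set has to be. On the grid $\{0,\dots,N-1\}^d$ it must span, together with the constants, a space of dimension at least $cN^d/(dN)^{33}$, where $c>0$ is absolute. Up to the factor $(dN)^{33}/c$, no vector space is therefore better than the space of all functions. On $\Z^d$ with $d\geq4$, no finite-dimensional space suffices. In contrast, every linear subgradient of a sum of real-valued convex functions on $\Z^d$ splits into subgradients that are rational functions of degree $O(d\log^6 2d)$ with positive denominators. Degree at least $d$ is necessary.
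\end{abstract}

\textbf{Keywords:} abstract convexity, abstract subdifferential, sum rule, integer optimisation

\textbf{MSC2020:} 52A01, 49J52, 90C10, 90C46, 52C07

\section{Introduction}

In abstract convexity the linear functions are replaced by a chosen set $L$ of elementary functions, and subgradients are taken from $L$~\cite{rubinov}. The central calculus rule is the sum rule, which splits an optimality condition into one condition for each term of the objective. It was studied for sets $L$ that are closed under addition in~\cite{jrw,bbky}. D\'iaz Mill\'an, Sukhorukova and Ugon~\cite[Theorem 2]{dsu} extended it to two arbitrary families $L_1$ and $L_2$, under the hypothesis
\begin{equation}\label{eq:dsu}
\supp(f_1,H_{L_1})+\supp(f_2,H_{L_2})=\supp(f_1+f_2,H_{L_1}+H_{L_2})
\end{equation}
on the support sets of the two functions.

The same authors point to the difficulty of choosing an efficient set of elementary functions, and they propose integer optimisation as an application. This paper determines how efficient the choice can be in that application. We ask for little: when $f_1$ and $f_2$ are real-valued convex functions of integer variables, each \emph{linear} subgradient of $f_1+f_2$ should be the sum of an $L_1$-subgradient of $f_1$ and an $L_2$-subgradient of $f_2$. We call such a pair $(L_1,L_2)$ \emph{exact}. A lower bound for exact pairs limits every sum rule that covers these functions and subgradients, whether it is derived from~\eqref{eq:dsu} or from a weaker hypothesis.

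Several positive results are known. Linear functions suffice for special classes of discrete convex functions~\cite{murota}. General duality theory for integer programming uses infinite-dimensional classes of price functions~\cite{tw}, and Lasserre's discrete Farkas lemma~\cite{lasserre} uses polynomials whose degree depends on the data. The closest results to ours are the optimality certificates of Baes, Oertel and Weismantel~\cite{bow} and of Basu et al.~\cite{bccww}, which consist of at most $2^d$ points and subgradients in dimension $d$. In effect, they provide piecewise affine elementary functions with at most $2^d$ pieces. These depend on finitely many parameters, but in a nonlinear and nonsmooth way. It would be preferable to have a small vector space, such as a space of polynomials or quasi-polynomials, since the search for a certificate would then be a convex problem in few variables. We know of no earlier result that excludes this.

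We show that it is impossible. If a pair is exact on the grid $\{0,\dots,N-1\}^d$, then each of its families spans, with the constants, a space of dimension at least $cN^d/(dN)^{33}$ (Theorem~\ref{thm:box}). The space of all functions has dimension $N^d$. If a pair is exact on $\Z^d$ and $d\geq4$, then both spans are infinite-dimensional (Theorem~\ref{thm:four}). Neither result assumes any regularity or invariance of the families. We then show that a single division removes the obstruction. Rational functions of degree $O(d\log^6 2d)$ with positive denominators are exact on $\Z^d$ and on every grid, and this degree is optimal up to the logarithmic factor (Theorem~\ref{thm:rational}). This family is not closed under addition, so it makes use of the generality introduced in~\cite{dsu}.

Section~\ref{sec:preliminaries} fixes the notation and recalls the results that we use from the geometry of numbers. Section~\ref{sec:lower} contains the lower bounds on the dimension, and Section~\ref{sec:rational} the sum rule with rational subgradients. Open problems are collected in Section~\ref{sec:conclusions}.

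\section{Preliminaries}\label{sec:preliminaries}

\subsection{Definitions}

Throughout, $X$ is a nonempty subset of $\Z^d$. A \emph{convex function on $X$} is the restriction to $X$ of a convex function $\R^d\to\R$, and $\Lin$ denotes the set of restrictions of linear functions. For a set $L$ of real-valued functions on $X$ we write $H_L=\{l-c: l\in L,\ c\in\R\}$ and $\supp(f,H_L)=\{h\in H_L: h\leq f\}$.

\begin{definition}[Abstract subdifferential~\cite{rubinov}]
For $f:X\to\R$ and $x\in X$,
\[\partial_Lf(x)=\{l\in L: f(y)-f(x)\geq l(y)-l(x)\ \text{for all } y\in X\}.\]
\end{definition}

\begin{definition}[Exact pair]
A pair $(L_1,L_2)$ of sets of real-valued functions on $X$ is \emph{exact on $X$} if
\[\partial_{\Lin}(f_1+f_2)(x)\subset\partial_{L_1}f_1(x)+\partial_{L_2}f_2(x)\]
for all convex functions $f_1,f_2$ on $X$ and all $x\in X$.
\end{definition}

If $\Lin\subset L_1+L_2$ and~\eqref{eq:dsu} holds for all convex $f_1,f_2$, then the pair is exact. On $\Z$ the pair $(\Lin,\Lin)$ is exact, by piecewise linear interpolation and the classical sum rule. Our lower bounds use exactness only through the following sandwich property.

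\begin{lemma}\label{lem:sandwich}
Let $(L_1,L_2)$ be exact on $X$, and let $f_1,f_2:\R^d\to\R$ be convex with $f_1+f_2\geq0$ on $\Z^d$. For every nonempty finite set $E\subset X$ there is $h\in H_{L_1}$ such that $-f_2\leq h\leq f_1$ on $E$.
\end{lemma}

\begin{proof}
Put $g=f_2+\dist(\cdot,\conv E)$. The function $f_1+g$ has finite sublevel sets in $X$, so it attains a minimum $\gamma\geq0$ at some $x\in X$. By exactness there is $l\in\partial_{L_1}f_1(x)$ with $-l\in\partial_{L_2}g(x)$. Then $h=l-l(x)+f_1(x)$ satisfies $h\leq f_1$ and $-h\leq g-\gamma$ on $X$. Finally, $g=f_2$ on $E$.
\end{proof}

The next example shows both phenomena studied in this paper.

\begin{example}\label{ex:plane}
On $\Z^2$ let $s=x_1-x_2$, $t=x_1+x_2-1$, $f_1=|s|$ and $f_2=|t|-1$. Since $s+t$ is odd, $f_1+f_2\geq0$, with equality on $\{0,1\}^2$. A polynomial $h$ with $-f_2\leq h\leq f_1$ on $\Z^2$ has linear growth, so it is affine. It must also equal $|x_1-x_2|$ on $\{0,1\}^2$, which is impossible. Thus polynomials are not exact on $\Z^2$, whatever their degree.

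Now let $q=x_1^2+(x_1-1)^2$ and $\lambda=x_1^2/q\in[0,1]$. The functions $h_1=(2\lambda-1)s$ and $h_2=(2\lambda-1)t-1$ lie below $f_1$ and $f_2$ respectively, and $h_1+h_2=2x_1(x_1-1)/q\geq0$ on $\Z^2$. So the rational function $h_1$ lies between $-f_2$ and $f_1$ on $\Z^2$.
\end{example}

\subsection{Lattice-free convex sets}

A convex set in $\R^n$ is \emph{lattice-free} if its interior does not meet $\Z^n$. A subspace is \emph{rational} if it is spanned by integer vectors.

\begin{proposition}[Lov\'asz; see~\cite{bccz,averkov}]\label{prop:lovasz}
A lattice-free convex set with nonempty interior is contained in a lattice-free polyhedron whose recession cone is a rational subspace.
\end{proposition}

For a convex body $K$ and a full-rank lattice $\Lambda$ in a Euclidean space $W$, the covering radius is $\mu(\Lambda,K)=\min\{r\geq0:\Lambda+rK=W\}$. Volumes are taken in the subspace under consideration.

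\begin{proposition}[Reis and Rothvoss~\cite{rr}]\label{prop:rr}
There is a positive integer $\kappa=\kappa(d)=O(\log^3 2d)$ with the following property. For $K$, $\Lambda$ and $W$ as above, with $1\leq\dim W\leq d$, there is a subspace $V\subsetneq W$, spanned by vectors of $\Lambda$ and possibly zero, such that
\[\mu(\Lambda,K)\leq\kappa\left(\frac{\det\Pi\Lambda}{\vol\Pi K}\right)^{1/(\dim W-\dim V)},\]
where $\Pi$ is the orthogonal projection onto $W\cap V^\perp$.
\end{proposition}

We also use three volume inequalities. Let $K,B\subset\R^k$ be convex bodies with $B=-B$, let $B^\circ$ be the polar of $B$, and let $\Pi$ be the orthogonal projection along a subspace $V$. Then
\begin{gather}
\vol(K-K)\leq4^k\vol K,\qquad \vol B\,\vol B^\circ\geq\pi^k/k!,\label{eq:volumes}\\
\vol B\leq\vol(B\cap V)\,\vol\Pi B.\label{eq:brunn}
\end{gather}
The first two are due to Rogers and Shephard~\cite{rs} and to Kuperberg~\cite{kuperberg}. The third holds because, by Brunn's theorem, $B\cap V$ is a largest section of $B$ parallel to $V$.

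\section{The dimension of an exact family}\label{sec:lower}

Both lower bounds use the same convex functions. Let $s$ and $u$ be affine functions such that $u(\Z^d)\subset\Z+\frac12$, and let $\delta>0$. Then
\begin{equation}\label{eq:pair}
f_1=|s|,\qquad f_2=|s-\delta u|-\delta/2
\end{equation}
satisfy $f_1+f_2\geq\delta|u|-\delta/2\geq0$ on $\Z^d$. By symmetry, everything that we prove about $L_1$ also holds for $L_2$.

\begin{theorem}\label{thm:box}
There is an absolute constant $c>0$ with the following property. Let $d\geq1$, $N\geq2$ and $Q=\{0,\dots,N-1\}^d\subset X\subset\Z^d$. If $(L_1,L_2)$ is exact on $X$, then the restrictions to $Q$ of the functions in $H_{L_1}$ span a space of dimension at least
\[c\,\frac{N^d}{(dN)^{33}}.\]
\end{theorem}

We choose $s$ and $u$ at random and construct a test function that correlates, on average, with every function lying between $-f_2$ and $f_1$. We then show that it is almost orthogonal to any fixed space of small dimension. Spectral arguments of this type are familiar from lower bounds on the rank of matrices~\cite{forster}, and random integer linear forms were used by Sherstov~\cite{sherstov} to bound the degree of polynomials from below.

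\begin{proof}
Let $V\subset\R^Q$ be the span, $m=\dim V\geq1$, and let $\Pi$ be the orthogonal projection onto $V$ for the standard inner product. Put $M=dN$. By decreasing $c$, we may assume that $M$ exceeds any given absolute constant. Let $T=\lceil M^{29/4}\rceil$ and let $n$ be an odd integer between $M^{17/8}$ and $2M^{17/8}$.

\emph{Step 1: the test function.} Let $\omega$ be the probability mass function, on $\Z+\frac12$, of a sum of $n$ independent variables that are uniform on $\{-\frac12,\frac12\}$. Let $\beta$ equal $1$ on $[-\frac14,\frac14]$ and $0$ elsewhere. Define
\[\varphi(u,s)=\omega(u)\big(\beta(s-u)-\beta(s)\big),\qquad u\in\Z+\tfrac12,\ s\in\R.\]
Fix $w\in\{1,\dots,T\}^d$ and $v\in[0,T]^d$. For $a\in\Z+\frac12$ and $b\in\R$ put
\[u(x)=\ip wx-a,\qquad s(x)=\ip vx-b,\qquad \nu_{a,b}(x)=\varphi(u(x),s(x))\quad(x\in Q).\]
Lemma~\ref{lem:sandwich}, applied to~\eqref{eq:pair} with $\delta=1$, gives $h\in V$ such that $\frac12-|s-u|\leq h\leq|s|$ on $Q$. Hence
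\[\ip h{\nu_{a,b}}\geq\ell(a,b)\coloneqq\sum_{x\in Q}\omega(u)\Big(\beta(s-u)\big(\tfrac12-|s-u|\big)-\beta(s)|s|\Big),\]
where $u$ and $s$ are evaluated at $x$. When we integrate over $b$ and sum over $a$, each $x$ contributes $\frac14-\frac1{16}-\frac1{16}$. Therefore $\sum_a\int\ell(a,b)\,db=N^d/8$.

The function $\ell$ vanishes unless $a,b\in[-MT,2MT]$. This set of pairs has measure $(3MT)^2$, and for each of them $|h|\leq4MT$ on $Q$. Since $h\in V$, we obtain $\ell(a,b)\leq4MTN^{d/2}\|\Pi\nu_{a,b}\|$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:signal}
I(w,v)\coloneqq\sum_a\int\|\Pi\nu_{a,b}\|^2\,db\geq\frac{N^d}{96^2M^4T^4}.
\end{equation}

\emph{Step 2: the Fourier transform.} Write $\chi(t)=\exp(2\pi it)$. Choose an orthonormal basis $g_1,\dots,g_m$ of $V$, and put
\[\hat g_j(\xi)=\sum_{x\in Q}g_j(x)\chi(\ip\xi x),\qquad\rho(\xi)=\sum_{j=1}^m|\hat g_j(\xi)|^2.\]
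The function $\rho$ is $\Z^d$-periodic, its integral over $[0,1]^d$ is $m$, and $\rho\leq N^d$ by Bessel's inequality. We also have
\[\hat\varphi(\alpha,\tau)\coloneqq\sum_u\int\varphi(u,s)\chi(-\alpha u-\tau s)\,ds=\hat\beta(\tau)\big(\cos^n\pi(\alpha+\tau)-\cos^n\pi\alpha\big),\]
where the Fourier transform $\hat\beta$ of $\beta$ satisfies $|\hat\beta|\leq\frac12$. A change of variables shows that
\[\sum_a\int\ip{g_j}{\nu_{a,b}}\chi(\alpha a+\tau b)\,db=\hat g_j(\alpha w+\tau v)\,\hat\varphi(\alpha,\tau).\]
With $\Omega=[-\frac12,\frac12]\times\R$, Parseval's identity yields
\begin{equation}\label{eq:parseval}
I(w,v)=\int_\Omega|\hat\varphi(\alpha,\tau)|^2\rho(\alpha w+\tau v)\,d\alpha\,d\tau,\qquad\int_\Omega|\hat\varphi|^2\leq\sum_u\omega(u)^2\leq1.
\end{equation}

\emph{Step 3: typical frequencies.} Now let $w$ and $v$ be independent and uniformly distributed. Define
\[\Omega_0=\{(\alpha,\tau)\in\Omega:|\tau|<M/T,\ \dist(k\alpha,\Z)<M/T\text{ for some integer }1\leq k<N\}.\]
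We claim that
\begin{equation}\label{eq:typical}
\mathbb E\,\rho(\alpha w+\tau v)\leq3m\qquad\text{for }(\alpha,\tau)\in\Omega\setminus\Omega_0.
\end{equation}
If $|\tau|\geq M/T$, then each coordinate of $\tau v$ is uniform on an interval of length at least $d$. Modulo $\Z^d$, the vector $\tau v$ therefore has density at most $(1+1/d)^d\leq3$, and~\eqref{eq:typical} follows.

Otherwise $\dist(k\alpha,\Z)\geq M/T$ for $1\leq k<N$. Consider the Hermitian $N\times N$ matrix $G$ with entries $G_{pq}=T^{-1}\sum_{t=1}^T\chi(\alpha t(p-q))$. Summing the geometric series gives $|G_{pq}|\leq1/(2M)$ for $p\neq q$, so the operator norm of $G$ is at most $1+1/d$. For fixed $v$, the mean over $w$ of $|\hat g_j(\alpha w+\tau v)|^2$ is the value of the quadratic form of $G^{\otimes d}$ at the unit vector $(g_j(x)\chi(-\tau\ip vx))_{x\in Q}$. It is therefore at most $3$, which proves~\eqref{eq:typical}.

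\emph{Step 4: the remaining frequencies.} The part of $\Omega_0$ where $|\alpha|<M/T$ has area $4M^2/T^2$. There $|\hat\varphi|=O(nM^2/T^2)$, because $0\leq1-\cos^nt\leq nt^2/2$ for $|t|\leq\pi/2$.

The rest of $\Omega_0$ has area at most $4M^3/T^2$. There some $k\alpha$ with $1\leq k<N$ is within $M/T$ of a nonzero integer, so $|\alpha|\geq1/(2M)$. Every $t$ between $\alpha$ and $\alpha+\tau$ then satisfies $\dist(t,\Z)\geq1/(4M)$, and hence $|\cos\pi t|\leq\exp(-1/(4M^2))$. By the mean value theorem,
\[|\hat\varphi|\leq\frac{\pi nM}{T}\exp\Big(-\frac{n-1}{4M^2}\Big).\]
Altogether, with absolute implied constants,
\[M^4T^4\int_{\Omega_0}|\hat\varphi|^2=O\Big(\frac{n^2M^{10}}{T^2}\Big)+O\Big(n^2M^9\exp\Big(-\frac{n-1}{2M^2}\Big)\Big)=O(M^{-1/4}).\]

Take expectations in~\eqref{eq:parseval}, using~\eqref{eq:typical} outside $\Omega_0$ and $\rho\leq N^d$ on $\Omega_0$. Comparison with~\eqref{eq:signal} gives
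\[3m\geq\frac{N^d}{M^4T^4}\big(96^{-2}-O(M^{-1/4})\big).\]
Since $M^4T^4\leq16M^{33}$, the theorem follows.
\end{proof}

\begin{remark}
The space of all functions on $Q$, of dimension $N^d$, gives an exact pair on $Q$: split a subgradient $l$ as $f_1+(l-f_1)$. Hence Theorem~\ref{thm:box} is sharp up to a polynomial factor in $dN$. When $X=Q$, its proof needs the sum rule only at the minimisers of a sum of two absolute values of affine functions.
\end{remark}

Letting $N\to\infty$ excludes finite-dimensional spaces on $\Z^d$ for $d\geq34$. A compactness argument reaches much smaller dimensions. It relies on the classical fact that the Radon transform in $\R^3$ gains one derivative~\cite{natterer}.

\begin{theorem}\label{thm:four}
If $d\geq4$ and $(L_1,L_2)$ is exact on $\Z^d$, then $L_1$ spans an infinite-dimensional space.
\end{theorem}

\begin{proof}
Suppose that the span $Y$ of $H_{L_1}$ has finite dimension $m$. We use only the points $(j,\zeta)\in\Z\times\Z^3$, with all further coordinates equal to zero. Let $J=\{0,1,\dots,3^m\}$ and let $\mathbb B$ be the open unit ball of $\R^3$.

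\emph{Step 1: a limit space.} For $h\in Y$ and $N\geq1$ define $h^N\in L^2(J\times\mathbb B)$ by $h^N(j,z)=h(j,\lfloor Nz\rfloor)$, with rounding in each coordinate. Take an orthonormal basis of $Y_N=\{h^N:h\in Y\}$ and pad it with zeros to a list $g_1^N,\dots,g_m^N$. Fix a subsequence along which each $g_i^N$ has a weak limit $g_i$, and let $V$ be the span of $g_1,\dots,g_m$. Along this subsequence, any bounded sequence of elements of the spaces $Y_N$ has bounded coefficients, and so has a weak cluster point in $V$.

Let $\theta\in\R^3$ be a unit vector, $t_0\in(-1,1)$, $a\in J$ and $0<\delta\leq1$. Put $u_j=j-a-\frac12$. We claim that some $P\in V$ satisfies, almost everywhere,
\begin{equation}\label{eq:limit}
\tfrac\delta2-|\ip\theta z-t_0-\delta u_j|\leq P(j,z)\leq|\ip\theta z-t_0|.
\end{equation}
Apply Lemma~\ref{lem:sandwich} to~\eqref{eq:pair} with $s=\ip\theta\zeta/N-t_0$, $u=u_j$ and $E=J\times\{-N,\dots,N\}^3$. This gives an element of $Y_N$ that satisfies~\eqref{eq:limit} up to an error $2/N$. These elements form a bounded sequence, and a weak cluster point in $V$ satisfies~\eqref{eq:limit}.

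\emph{Step 2: means over discs.} Extend $g\in L^2(\mathbb B)$ by zero, and let $R_\theta g(t)$ be its integral over the plane $\ip\theta z=t$. The Fourier transform of $R_\theta g$ is the bounded function $r\mapsto\hat g(r\theta)$. In polar coordinates,
\[\int_{|\theta|=1}\int_\R r^2|\hat g(r\theta)|^2\,dr\,d\theta=2\|\hat g\|_2^2<\infty.\]
So for almost every $\theta$ the function $R_\theta g$ belongs to the Sobolev space $W^{1,2}(\R)$, and has a locally absolutely continuous representative. Fix one $\theta$ for which this holds for all the functions $g_i(j,\cdot)$.

For $P\in V$, let $\bar P(j,t)=R_\theta P(j,\cdot)(t)/(\pi(1-t^2))$, $|t|<1$, be the continuous version of the mean of $P(j,\cdot)$ over the disc $\{z\in\mathbb B:\ip\theta z=t\}$. Fix $t_0$ at which all $\bar g_i(j,\cdot)$ are differentiable. Define the linear map
\[A:V\to\R^J,\qquad(AP)_j=\partial_t\bar P(j,t_0).\]

\emph{Step 3: separated slopes.} Fix $a\in J$, and for each $\delta$ choose $P_\delta\in V$ satisfying~\eqref{eq:limit}. Taking means over discs, we obtain for each $\tau\in\R$ and all small $\delta$
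\[\tfrac12-|\tau-u_j|\leq\bar P_\delta(j,t_0+\delta\tau)/\delta\leq|\tau|.\]
The family $(P_\delta)$ is bounded in the finite-dimensional space $V$, so
\[\bar P_\delta(j,t_0+\delta\tau)=\bar P_\delta(j,t_0)+\delta\tau(AP_\delta)_j+o(\delta).\]
The case $\tau=0$ shows that $\bar P_\delta(j,t_0)/\delta$ is bounded. Along a suitable sequence $\delta\to0$ these numbers converge to limits $\gamma_j$, and $AP_\delta$ converges to some $\alpha^a\in A(V)$. Therefore
\[\tfrac12-|\tau-u_j|\leq\gamma_j+\alpha^a_j\tau\leq|\tau|\qquad(j\in J,\ \tau\in\R).\]
The second inequality gives $\gamma_j\leq0$ and $|\alpha_j^a|\leq1$. The first, at $\tau=u_j$, then gives $\alpha^a_ju_j\geq\frac12$. In particular $\alpha^a_a=-1$, and $\alpha^a_j>0$ for $j>a$.

Thus $\alpha^a_b-\alpha^b_b>1$ whenever $a<b$. We have found $3^m+1$ points in the unit ball of $(A(V),\|\cdot\|_\infty)$ at mutual distances greater than $1$. The balls of radius $\frac12$ around them are disjoint and lie in a ball of radius $\frac32$. Since $\dim A(V)\leq m$, comparing volumes gives a contradiction.
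\end{proof}

\section{The sum rule with rational subgradients}\label{sec:rational}

Denote by $\Rat_D$ the set of restrictions to $X$ of the quotients $p/q$, where $p$ and $q$ are real polynomials of degree at most $D$ and $q>0$ on $\R^d$. Note that $H_{\Rat_D}=\Rat_D$. In this section $\kappa=\kappa(d)$ is any positive integer with the property in Proposition~\ref{prop:rr}.

As in Example~\ref{ex:plane}, we shall average affine minorants with weights that depend on the point. We construct the weights by projecting a lattice-free set and using induction on the fibres. This scheme comes from integer programming algorithms~\cite{lenstra,rr} and from bounds on the length of cutting-plane proofs~\cite{cct}. We first select the projection.

\begin{lemma}\label{lem:projection}
Let $1\leq n\leq d$ and let $U\subset\R^n$ be a nonempty open convex set without integer points. There are an integer $1\leq k\leq n$, unimodular coordinates $x=(y,z)\in\R^k\times\R^{n-k}$, a point $y_0\in\R^k$ and a convex body $B=-B\subset\R^k$ such that
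\[\Z^k+2\kappa^2kB=\R^k,\qquad|\ip\xi{y-y_0}|\leq1\quad\text{for all }\xi\in B,\ (y,z)\in U.\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:lovasz}, in suitable unimodular coordinates $U\subset K\times\R^{n-n'}$, where $n'\geq1$ and $K\subset\R^{n'}$ is a lattice-free convex body. The last coordinates play no role, so we assume $n'=n$. For $r<1$ some translate of $rK$ lies in the interior of $K$, hence $\mu(\Z^n,K)\geq1$.

Put $P=(K-K)^\circ$. For a rational subspace $W$ define
\[\Delta(W)=\frac{\det(\Z^n\cap W)}{\vol(P\cap W)},\qquad\Delta(\{0\})=1.\]
The orthogonal projection $\Pi\Z^n$ onto $W$ is the dual lattice of $\Z^n\cap W$. Proposition~\ref{prop:rr} therefore gives a rational subspace $W$ of dimension $k\geq1$ with $\det(\Z^n\cap W)\vol\Pi K\leq\kappa^k$. Since $P\cap W$ is the polar in $W$ of $\Pi K-\Pi K$, the inequalities~\eqref{eq:volumes} imply
\begin{equation}\label{eq:minimal}
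\Delta(W)\leq(2\kappa)^kk!.
\end{equation}

Now let $W$ be a nonzero rational subspace of least dimension $k$ satisfying~\eqref{eq:minimal}. Apply Proposition~\ref{prop:rr} to $\Z^n\cap W$ and $P\cap W$. It gives a rational subspace $V\subsetneq W$, of dimension $j$ say, and $\Delta(V)\geq(2\kappa)^jj!$ by minimality (with equality if $j=0$). The projection of $\Z^n\cap W$ along $V$ has determinant $\det(\Z^n\cap W)/\det(\Z^n\cap V)$. Using~\eqref{eq:brunn}, we obtain
\[\mu(\Z^n\cap W,P\cap W)\leq\kappa\left(\frac{\Delta(W)}{\Delta(V)}\right)^{1/(k-j)}\leq2\kappa^2\left(\frac{k!}{j!}\right)^{1/(k-j)}\leq2\kappa^2k.\]
Extend a basis $w_1,\dots,w_k$ of $\Z^n\cap W$ to a basis $w_1,\dots,w_n$ of $\Z^n$, and use the coordinates $\ip{w_i}x$. It remains to take $B=\{\xi\in\R^k:\sum_{i\leq k}\xi_iw_i\in P\}$, and to let $y_0$ consist of the first $k$ coordinates of any point of $K$.
\end{proof}

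The covering property bounds the degree needed to interpolate on the nearby integer points. Interpolation on the integer points of convex sets is studied by other methods in~\cite{gundlach}.

\begin{lemma}\label{lem:interpolation}
With the notation of Lemma~\ref{lem:projection}, put $\|y\|_*=\max_{\xi\in B}\ip\xi y$ and $S=\{y\in\Z^k:\|y-y_0\|_*\leq5\}$. There are polynomials $p_s$, $s\in S$, of degree at most $1400\kappa^2k$, such that $p_s(s)=1$ and $p_s=0$ on $S\setminus\{s\}$.
\end{lemma}

\begin{proof}
Let $R=2\kappa^2k$ and $E=700R$. The body $RB$ contains a measurable fundamental domain $\Omega$ of $\Z^k$. For $y\in\Z^k$, the integral $\int_\Omega\cos(2\pi\ip\xi y)\,d\xi$ equals $1$ if $y=0$ and $0$ otherwise. Let $C_E$ be the Taylor polynomial of the cosine of order $E$, and put
\[q_s(y)=\int_\Omega C_E(2\pi\ip\xi{y-s})\,d\xi.\]
For $s,t\in S$ and $\xi\in\Omega$ we have $|2\pi\ip\xi{t-s}|\leq20\pi R$. So the entries of the matrix $(q_s(t))_{s,t\in S}$ differ from those of the identity by at most
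\[\frac{(20\pi R)^{E+1}}{(E+1)!}\leq\left(\frac{20\pi eR}{E+1}\right)^{E+1}\leq4^{-E-1}.\]
Every principal submatrix of order at most $4^E+1$ is therefore strictly diagonally dominant, and hence invertible. The $q_s$ lie in a space of dimension $\binom{E+k}k\leq4^E$, so $|S|\leq4^E$. Thus the whole matrix is invertible, and suitable linear combinations of the $q_s$ are the required polynomials.
\end{proof}

\begin{proposition}[Farkas lemma with polynomial multipliers]\label{prop:farkas}
Let $0\leq n\leq d$ and let $c_1,\dots,c_m$ be affine functions on $\R^n$ with $\max_ic_i\geq0$ on $\Z^n$. There are polynomials $\sigma_1,\dots,\sigma_m$ of degree at most $2806\kappa^2n$ such that
\[\sigma_i\geq0\ \text{ and }\ \sum_i\sigma_i>0\ \text{ on }\R^n,\qquad\sum_i\sigma_ic_i\geq0\ \text{ on }\Z^n.\]
\end{proposition}

\begin{proof}
We use induction on $n$. Let $U=\{x:c_i(x)<0\text{ for all }i\}$. If $U$ is empty, which includes the case $n=0$, then some convex combination of the $c_i$ is nonnegative on $\R^n$ by the classical theorem of the alternative. Constant multipliers then suffice. Otherwise we apply Lemmas~\ref{lem:projection} and~\ref{lem:interpolation} to $U$.

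\emph{Distant fibres.} Following the idea of approximating a norm by a polynomial~\cite{barvinok}, we use a sum of even powers of linear forms. A maximal $\frac12$-separated subset $\Xi$ of $B$, for the norm with unit ball $B$, satisfies $|\Xi|\leq5^k$ and $B\subset\Xi+\frac12B$. Put $t_\xi=\ip\xi{y-y_0}$. Then $\max_{\xi\in\Xi}t_\xi\geq\frac12\|y-y_0\|_*$.

We have $|t_\xi|\leq1$ on the closure of $U$, which is $\{x:c_i(x)\leq0\text{ for all }i\}$. The affine Farkas lemma gives numbers $\alpha_{\xi i},\beta_{\xi i}\geq0$ such that, on $\R^n$,
\[t_\xi-1\leq\sum_i\alpha_{\xi i}c_i,\qquad-t_\xi-1\leq\sum_i\beta_{\xi i}c_i.\]
Define nonnegative polynomials of degree at most $2k$ by
\[\tau_i=\frac12\sum_{\xi\in\Xi}\big(\alpha_{\xi i}(1+t_\xi)^2+\beta_{\xi i}(1-t_\xi)^2\big)\big(1+t_\xi^2+\dots+t_\xi^{2k-2}\big).\]
For $\xi\neq0$ neither $(\alpha_{\xi i})_i$ nor $(\beta_{\xi i})_i$ is zero, so $\sum_i\tau_i>0$ everywhere. The identity $(1+t)^2(t-1)+(1-t)^2(-t-1)=2(t^2-1)$ gives, for $y\in\Z^k\setminus S$ and every $z$,
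\begin{equation}\label{eq:distant}
\sum_i\tau_ic_i\geq\sum_{\xi\in\Xi}(t_\xi^{2k}-1)\geq(5/2)^{2k}-5^k\geq1.
\end{equation}

\emph{Nearby fibres.} For $s\in S$, the induction hypothesis applied to the functions $c_i(s,\cdot)$ gives multipliers $\sigma_i^s(z)$ of degree at most $D'=2806\kappa^2(n-k)$. Since $S$ is finite and $D'$ is even, there is $C>0$ such that the polynomial $\psi(x)=C(1+|x|^2)^{D'/2+1}$ satisfies
\begin{equation}\label{eq:dominate}
\Big|\sum_i\sigma_i^s(z)c_i(y,z)\Big|\leq\psi(y,z)\qquad(s\in S,\ (y,z)\in\R^n).
\end{equation}

\emph{Combination.} Put
\[Z(y)=\Big(1-\sum_{s\in S}p_s(y)\Big)^2+\sum_{s\in S}p_s(y)^2|y-s|^2,\qquad\sigma_i=\sum_{s\in S}p_s(y)^2\sigma_i^s(z)+Z\psi\tau_i.\]
The polynomial $Z$ vanishes on $S$ and is positive on $\R^k\setminus S$. If $y=s\in S$, then $\sigma_i=\sigma_i^s(z)$ and all the required inequalities hold. If $y\notin S$, then $\sum_i\sigma_i\geq Z\psi\sum_i\tau_i>0$. If moreover $y\in\Z^k$, then $Z\geq\sum_sp_s^2$, so~\eqref{eq:distant} and~\eqref{eq:dominate} give
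\[\sum_i\sigma_ic_i\geq-\psi\sum_sp_s^2+Z\psi\geq0.\]
Finally, $\deg\sigma_i\leq(2800\kappa^2k+2)+(D'+2)+2k\leq2806\kappa^2n$.
\end{proof}

\begin{theorem}[Sum Rule]\label{thm:rational}
Let $X=\Z^d$, or $X=\Z^d\cap C$ for a compact convex set $C$.
\begin{enumerate}
\item Let $D=3000\kappa^2d$, so that one can take $D=O(d\log^6 2d)$. For all convex functions $f_1,\dots,f_r$ on $X$ and all $x\in X$,
\[\partial_{\Lin}(f_1+\dots+f_r)(x)=\Lin\cap\big(\partial_{\Rat_D}f_1(x)+\dots+\partial_{\Rat_D}f_r(x)\big).\]
In particular, $(\Rat_D,\Rat_D)$ is exact on $X$.
\item If $\{0,1\}^d\subset X$ and $D<d$, then no pair $(\Rat_D,L_2)$ is exact on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The inclusion $\supset$ follows by adding the subgradient inequalities. Conversely, let $l$ belong to the left-hand side, and regard the $f_j$ as convex functions on $\R^d$. Subtract $l$ and a constant from $f_1$, so that $F=\sum_jf_j$ satisfies $F\geq0$ on $X$ and $F(x)=0$.

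We may assume that $F\geq0$ on $\Z^d$. Indeed, if $X=\Z^d\cap C$, then $\dist(y,C)\geq\varepsilon(1+|y|)$ on $\Z^d\setminus X$ for some $\varepsilon>0$. Since $F$ has an affine minorant, it suffices to add a large multiple of $\dist(\cdot,C)$ to $f_1$. This changes nothing on $X$.

There are finitely many affine functions $c_i\leq F$ on $\R^d$ with $\max_ic_i\geq0$ on $\Z^d$. If $F\geq0$ on $\R^d$, take $c_1=0$. Otherwise Proposition~\ref{prop:lovasz}, applied to the open set $\{F<0\}$, gives nonconstant affine functions $b_i$ such that $\max_ib_i\geq0$ on $\Z^d$ and $F\geq0$ on each half-space $\{b_i\geq0\}$. By Lagrange duality~\cite[Theorem 28.2]{rockafellar}, $F\geq t_ib_i$ for some $t_i\geq0$, and we take $c_i=t_ib_i$.

Since the $f_j$ are finite on $\R^d$, Fenchel duality~\cite[Theorem 16.4]{rockafellar} gives affine functions $a_{ij}\leq f_j$ with $\sum_ja_{ij}=c_i$. With the multipliers of Proposition~\ref{prop:farkas}, define
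\[h_j=\frac{\sum_i\sigma_ia_{ij}}{\sum_i\sigma_i}.\]
Then $h_j\leq f_j$, and $\sum_jh_j\geq0$ on $\Z^d$. Replacing $h_r$ by $-\sum_{j<r}h_j$ does not increase it on $\Z^d$, so we may assume that $\sum_jh_j=0$. As $F(x)=0$, we have $h_j(x)=f_j(x)$ for every $j$. Hence $h_1+l,h_2,\dots,h_r$ are subgradients at $x$ of the original functions, and their sum is $l$. They have the common denominator $\sum_i\sigma_i$ and numerators of degree at most $2806\kappa^2d+1\leq D$.

2. Let $G$ be a smooth compactly supported function equal to $(-1)^{x_1+\dots+x_d}$ on $\{0,1\}^d$. For large $t$, the two functions $\pm G+t\sum_ix_i(x_i-1)$ are convex, and their sum is nonnegative on $\Z^d$. If $(\Rat_D,L_2)$ is exact, Lemma~\ref{lem:sandwich} gives $p/q\in\Rat_D$ equal to $G$ on $\{0,1\}^d$. Then
\[\sum_{x\in\{0,1\}^d}(-1)^{x_1+\dots+x_d}p(x)=\sum_{x\in\{0,1\}^d}q(x)>0.\]
As in the parity argument of Minsky and Papert~\cite{mp}, the sum on the left vanishes for every monomial that omits a variable. Therefore $\deg p\geq d$.
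\end{proof}

\begin{remark}
Theorem~\ref{thm:rational} describes the linear subgradients of the sum, rather than the whole subdifferential with respect to $\Rat_D+\dots+\Rat_D$. This is enough for optimisation: $x$ minimises $\sum_jf_j$ on $X$ if and only if $0\in\sum_j\partial_{\Rat_D}f_j(x)$. Any improvement of $\kappa$ lowers the degree. See~\cite{lrr,flatness} for recent progress on this constant, which we have not used.
\end{remark}

\section{Conclusions and future research directions}\label{sec:conclusions}

For convex functions on an integer grid, a sum rule based on a vector space of elementary functions needs the dimension of the space of all functions, up to a factor polynomial in $d$ and $N$. No refinement of condition~\eqref{eq:dsu} can avoid this. Quotients of polynomials suffice, with a degree that depends only on the number of variables and is nearly linear in it.

Two gaps remain. Linear functions are exact on $\Z$, and Theorem~\ref{thm:four} settles $d\geq4$. In the two intermediate dimensions, Example~\ref{ex:plane} excludes only spaces of polynomials.

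\begin{problem}
Is there a finite-dimensional space $L$ such that $(L,L)$ is exact on $\Z^2$, or on $\Z^3$?
\end{problem}

The second gap is the logarithmic factor in Theorem~\ref{thm:rational}.

\begin{problem}
Is $(\Rat_D,\Rat_D)$ exact on $\Z^d$ for some $D=O(d)$?
\end{problem}

\end{document}
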